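# Chain Inequalities for the Fréchet Second-Order Subdifferential at Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what local optimality implies about the Fréchet second-order subdifferential at the reference point. For a Fréchet differentiable function on a Banach space, or a lower semicontinuous function on an Asplund space, we prove that every finite sequence in the graph of this mapping at a local minimizer satisfies a quadratic inequality. Sequences of length one give positive semi-definiteness. Already for $C^1$ functions on $\mathbb R^2$, each increase of the length gives a strictly stronger condition. In reflexive spaces the list is complete: a closed convex cone is the graph of the Fréchet second-order subdifferential of a $C^1$ function at a local minimizer if and only if it satisfies all the inequalities. Both results have versions for quadratic growth with a prescribed modulus. We also show that, for $C^1$ functions on $\mathbb R^n$, this mapping at a stationary point guarantees local optimality only when it is a positive definite Hessian.

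*2020 Mathematics Subject Classification.* 49J52, 49J53, 49K27, 90C46.

*Key words and phrases.* Second-order subdifferential, optimality condition, $C^1$-smooth function, quadratic growth, Banach space.

## 1. Introduction

The second-order subdifferentials of Mordukhovich [9], obtained by applying a coderivative to a subgradient mapping, serve as Hessians for functions that are not twice differentiable. They have a rich calculus [10], and the limiting one characterizes tilt stability for subdifferentially continuous prox-regular functions on $\mathbb R^n$ [12]. Chieu, Lee and Yen [3] studied their use for ordinary local minimizers. They proved that the Fréchet second-order subdifferential $\widehat\partial^2\varphi(\bar x)$ of a $C^1$ function $\varphi$ on a Banach space $X$ is positive semi-definite on $X$ at a local minimizer $\bar x$, provided that $X=\mathbb R$ or $\nabla\varphi$ is calm at $\bar x$ [3, Theorems 3.1 and 3.3]. They also asked whether calmness is needed. Constrained versions were obtained by An and Yen [2] and by An, Xu and Yen [1]. Khanh, Khoa, Mordukhovich and Phat [8, Theorem 4.3] established positive semi-definiteness of the combined second-order subdifferential for prox-regular functions on $\mathbb R^n$, and they treated strong minimizers as well.

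These necessary conditions test one element of the generalized Hessian at a time. For a symmetric matrix, nothing more can be extracted from optimality. But $\widehat\partial^2\varphi(\bar x)$ is set-valued and nonlinear, so two further questions arise. Does optimality impose relations between different elements of its graph? If it does, what is the full list of these relations?

We answer both questions. Let $\bar x$ be a local minimizer of a Fréchet differentiable function on a Banach space, or of a lower semicontinuous function on an Asplund space. Theorem 3.1 shows that
$$
\frac12\sum_{i=1}^m\langle u_i,z_i\rangle+\sum_{1\le j<i\le m}\langle u_i,z_j\rangle\ \ge\ 0 \tag{1.1}
$$
for all $m\ge1$, $u_i\in X^{**}$ and $z_i\in\widehat\partial^2\varphi(\bar x,0)(u_i)$. Neither calmness nor prox-regularity is assumed. The case $m=1$ contains the results of [3] and [8] just quoted, but our main concern is with $m\ge2$. The case $m=2$ already rejects a stationary point of a piecewise quadratic $C^{1,1}$ function that passes every necessary condition of [3]. No bound on $m$ is possible, even for $C^1$ functions on $\mathbb R^2$.

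Theorem 4.1 is the converse in reflexive spaces. Every closed convex cone that satisfies (1.1) is exactly the graph of $\widehat\partial^2\varphi(0)$ for some $C^1$ function with a strict minimum at $0$. Hence, in these spaces, no necessary condition for $C^1$ functions that depends only on $\widehat\partial^2\varphi(\bar x)$ can improve on (1.1). The corresponding question for sufficient conditions is settled in $\mathbb R^n$ by Theorem 5.1.

The inequalities (1.1) resemble cyclic monotonicity. One step of the converse adapts Rockafellar's construction of a convex potential as a supremum over chains [13]; the same idea appears as the available storage in Willems' theory of dissipative systems [15]. To our knowledge, such inequalities have not been considered for second-order subdifferentials.

Section 2 collects the tools. The necessary conditions are derived in Section 3, and their completeness is proved in Section 4. Section 5 deals with sufficient conditions.

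## 2. Preliminaries

Our notation follows [3, 10]. Throughout, $X\ne\{0\}$ is a real Banach space, canonically embedded in $X^{**}$, and $\mathbb B_\delta$ is the closed ball of radius $\delta$ about the origin. Products carry the sum norm, and cones contain the origin.

For $\varphi:X\to(-\infty,\infty]$ finite at $x$, the *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of all $p\in X^*$ with
$$
\liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle p,y-x\rangle}{\|y-x\|}\ge0 .
$$
It is empty if $\varphi(x)=\infty$, and it equals $\{\nabla\varphi(x)\}$ if $\varphi$ is Fréchet differentiable at $x$.

**Definition 2.1** ([10]; see also [3, Definition 2.1]). Let $0\in\widehat\partial\varphi(\bar x)$. The *Fréchet second-order subdifferential* $\widehat\partial^2\varphi(\bar x,0):X^{**}\rightrightarrows X^*$ is the Fréchet coderivative of $\widehat\partial\varphi$ at $(\bar x,0)$. Thus $z\in\widehat\partial^2\varphi(\bar x,0)(u)$ if and only if, for every $\varepsilon>0$, there is $\delta>0$ such that
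$$
\langle z,x-\bar x\rangle-\langle u,p\rangle\le\varepsilon\big(\|x-\bar x\|+\|p\|\big) \tag{2.1}
$$
whenever $p\in\widehat\partial\varphi(x)$, $\|x-\bar x\|\le\delta$ and $\|p\|\le\delta$.

For differentiable $\varphi$ we write $\widehat\partial^2\varphi(\bar x)$. The graph of this mapping is always a closed convex cone. The mapping is *positive semi-definite* if $\langle u,z\rangle\ge0$ on its graph, and *positive definite* if, in addition, the inequality is strict for $u\ne0$.

**Definition 2.2.** A *chain* of length $m$ in a set $K\subset X^{**}\times X^*$ is a finite sequence $c=((u_1,z_1),\dots,(u_m,z_m))$ of elements of $K$. We put $U(c):=\sum_iu_i$ and $Z(c):=\sum_iz_i$. The *action* of $c$ is
$$
\mathcal A(c):=\sum_{i=1}^m\big\langle u_i,\ z_1+\dots+z_{i-1}+\tfrac12z_i\big\rangle ,
$$
which is the left-hand side of (1.1).

We use Ekeland's principle [6] in the following form. Let $F$ be lower semicontinuous (l.s.c.) and bounded below on a closed set $S\subset X$, let $F(x_0)<\infty$ with $x_0\in S$, and let $\eta>0$. Then there is $x\in S$ with $F(x)\le F(x_0)$ and $F(x)\le F(y)+\eta\|y-x\|$ for all $y\in S$.

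**Lemma 2.3.** *Let $\varphi(x)$ be finite. Assume that $X$ is Asplund and $\varphi$ is l.s.c. around $x$, or that $\varphi$ is Fréchet differentiable at $x$. Suppose that $x$ is a local minimizer of $\varphi-\langle p,\cdot\rangle+\lambda\|\cdot-x\|$, where $p\in X^*$ and $\lambda\ge0$. Then for each $\eta>0$ there is $(y,y^*)\in\operatorname{gph}\widehat\partial\varphi$ with $\|y-x\|\le\eta$ and $\|y^*-p\|\le\lambda+\eta$.*

*Proof.* In the differentiable case take $y=x$. In the other case we use Fabian's fuzzy sum rule ([7]; see [10, Theorem 2.33]). It states that if $f$ is Lipschitz and $\varphi$ is l.s.c. around a local minimizer $x$ of $\varphi+f$ in an Asplund space, then $\widehat\partial\varphi(y)+\widehat\partial f(y')$ contains an element of norm at most $\eta$ for some $y,y'\in x+\mathbb B_\eta$. Apply it to $f=-\langle p,\cdot\rangle+\lambda\|\cdot-x\|$, all of whose subgradients lie within $\lambda$ of $-p$. □

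Finally, we recall three facts. Reflexive spaces are Asplund. By Troyanski's theorem [14] (see also [4]), a reflexive space has an equivalent norm that is Fréchet differentiable away from $0$. A continuous convex function that is Fréchet differentiable on an open set is $C^1$ there [11].

## 3. Necessary Optimality Conditions

Consider the problem
$$
\text{(P)}\qquad \min\{\varphi(x)\mid x\in X\},
$$
where $\varphi:X\to(-\infty,\infty]$. We treat local solutions and quadratic growth together, the former being the case $\kappa=0$.

**Theorem 3.1.** *Let $\varphi$ be finite at $\bar x$, and assume one of the following:*

(a) *$X$ is a Banach space and $\varphi$ is Fréchet differentiable around $\bar x$;*

(b) *$X$ is an Asplund space and $\varphi$ is l.s.c. around $\bar x$.*

*Suppose that, for some $\kappa\ge0$,*
$$
\varphi(x)\ge\varphi(\bar x)+\frac\kappa2\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x. \tag{3.1}
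$$
*Then $0\in\widehat\partial\varphi(\bar x)$, and every chain $c$ in $\operatorname{gph}\widehat\partial^2\varphi(\bar x,0)\subset X^{**}\times X^*$ satisfies*
$$
\mathcal A(c)\ge\frac\kappa2\|U(c)\|^2. \tag{3.2}
$$

*Proof.* The first assertion is the Fermat rule. We may assume that $\bar x=0$ and $\varphi(0)=0$. The idea is to tilt $\varphi$ along the polygon with edges $z_1,\dots,z_m$ and to estimate the derivative of the optimal value.

Fix a chain $c=((u_i,z_i))_{i=1}^m$ and $w\in X^*$. Define $\pi:[0,m]\to X^*$ by
$$
\pi(s):=\kappa w+z_1+\dots+z_{i-1}+(s-i+1)z_i\qquad(i-1\le s\le i),
$$
and put
$$
P:=1+\max_s\|\pi(s)\|,\qquad M:=1+\max_i\|u_i\|,\qquad L:=2M+1 .
$$
Let $\varepsilon\in(0,1)$. Choose $\delta>0$ such that (2.1) holds with this $\varepsilon$ and $\delta$ for all the pairs $(u_i,z_i)$, and such that (3.1) and the assumed regularity of $\varphi$ hold on a neighborhood of $\mathbb B_\delta$. Then choose $t>0$ with
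$$
tP/\varepsilon<\delta,\qquad t(3P+Lm)<\delta. \tag{3.3}
$$
For $s\in[0,m]$ set
$$
F_s(x):=\varphi(x)+\varepsilon\|x\|^2+L\varepsilon ts\|x\|-t\langle\pi(s),x\rangle,\qquad V(s):=\inf_{x\in\mathbb B_\delta}F_s(x).
$$
The function $V$ is finite and Lipschitz, and $V(s)\le F_s(0)=0$. By (3.1),
$$
V(0)\ge\inf_{x\in X}\Big\{\frac\kappa2\|x\|^2-t\kappa\langle w,x\rangle\Big\}\ge-\frac\kappa2t^2\|w\|^2. \tag{3.4}
$$
We claim that, if $V$ is differentiable at $s\in(i-1,i)$, then
$$
V'(s)\ge-t^2\big[\langle u_i,\pi(s)\rangle+\varepsilon(MLm+P)\big]. \tag{3.5}
$$

For each $k\in\mathbb N$, Ekeland's principle gives $x_k\in\mathbb B_\delta$ such that
$$
F_s(x_k)\le\min\{0,\ V(s)+1/k\},\qquad F_s(x_k)\le F_s(x)+\tfrac1k\|x-x_k\|\quad\forall x\in\mathbb B_\delta. \tag{3.6}
$$
Since $F_s(x_k)\le0\le\varphi(x_k)$, we have $\varepsilon\|x_k\|^2\le tP\|x_k\|$. Hence $\|x_k\|\le tP/\varepsilon<\delta$. Passing to a subsequence, we may assume that
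$$
\|x_k\|\to\rho\le tP/\varepsilon,\qquad\langle z_i,x_k\rangle\to\zeta .
$$
Whenever $s+h\in[i-1,i]$,
$$
V(s+h)\le F_{s+h}(x_k)=F_s(x_k)+ht\big(L\varepsilon\|x_k\|-\langle z_i,x_k\rangle\big).
$$
In the limit, $V(s+h)\le V(s)+ht(L\varepsilon\rho-\zeta)$. As $h$ may have either sign,
$$
V'(s)=t(L\varepsilon\rho-\zeta). \tag{3.7}
$$

By the second part of (3.6), the interior point $x_k$ of $\mathbb B_\delta$ is a local minimizer of
$$
\varphi-t\langle\pi(s),\cdot\rangle+\lambda_k\|\cdot-x_k\|,\qquad\lambda_k:=2\varepsilon\|x_k\|+L\varepsilon tm+2/k .
$$
Lemma 2.3 yields $(y_k,p_k)\in\operatorname{gph}\widehat\partial\varphi$ with $\|y_k-x_k\|\le1/k$ and $\|p_k-t\pi(s)\|\le\lambda_k+1/k$. Note that
$$
\lambda_k\to\lambda:=2\varepsilon\rho+L\varepsilon tm\le t(2P+Lm).
$$
So (3.3) shows that $\|y_k\|<\delta$ and $\|p_k\|<\delta$ for large $k$. Applying (2.1) to $(u_i,z_i)$ at $(y_k,p_k)$ and letting $k\to\infty$, we get
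$$
\begin{aligned}
\zeta&\le t\langle u_i,\pi(s)\rangle+\|u_i\|\lambda+\varepsilon(\rho+tP+\lambda)\\
&\le t\langle u_i,\pi(s)\rangle+M\lambda+\varepsilon\rho+\varepsilon tP\\
&=t\langle u_i,\pi(s)\rangle+L\varepsilon\rho+\varepsilon t(MLm+P).
\end{aligned}
$$
Substituting this into (3.7) cancels the terms containing $\rho$ and proves (3.5).

Now integrate (3.5) over $[0,m]$. Since
$$
\sum_{i=1}^m\int_{i-1}^i\langle u_i,\pi(s)\rangle\,ds=\kappa\langle U(c),w\rangle+\mathcal A(c),
$$
we obtain from (3.4) that
$$
0\ge V(m)\ge-t^2\Big[\frac\kappa2\|w\|^2+\kappa\langle U(c),w\rangle+\mathcal A(c)+\varepsilon m(MLm+P)\Big].
$$
The constants $M,L,P$ do not depend on $\varepsilon$. Dividing by $t^2$ and letting $\varepsilon\downarrow0$ gives
$$
\mathcal A(c)\ge\kappa\big(-\langle U(c),w\rangle-\tfrac12\|w\|^2\big).
$$
Taking the supremum over $w\in X^*$ yields (3.2). □

The first two inequalities can be written as follows.

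**Corollary 3.2.** *Let $\bar x$ be a local solution of* (P), *and assume* (a) *or* (b). *Then $\widehat\partial^2\varphi(\bar x,0)$ is positive semi-definite on $X^{**}$. Moreover, any two elements $(u,z)$ and $(u',z')$ of its graph satisfy*
$$
\langle u',z\rangle\ge-\sqrt{\langle u,z\rangle\langle u',z'\rangle}. \tag{3.8}
$$

*Proof.* Apply (3.2) with $\kappa=0$ to the chain $((\alpha u,\alpha z),(\beta u',\beta z'))$. This gives
$$
\alpha^2\langle u,z\rangle+2\alpha\beta\langle u',z\rangle+\beta^2\langle u',z'\rangle\ge0\qquad\forall\alpha,\beta\ge0,
$$
which is equivalent to the two assertions. □

**Remark 3.3.** The first assertion of Corollary 3.2 answers the question in [3, Remark 3.4]. The combined second-order subdifferential of [8] is the Fréchet coderivative of the limiting subdifferential, so its graph is contained in that of $\widehat\partial^2\varphi(\bar x,0)$. Thus Theorem 3.1 applies to it as well.

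**Remark 3.4.** In two situations long chains add nothing to positive semi-definiteness.

First, if $z_i=Hu_i$ for a symmetric matrix $H$, then $\mathcal A(c)=\frac12\langle HU(c),U(c)\rangle$.

Second, let $X=\mathbb R$. A convex cone on which $uz\ge0$ either lies in one of the two closed quadrants where $uz\ge0$, or is a line $\mathbb R(u_0,z_0)$. Indeed, a segment that joins nonzero points of the two quadrants within their union must pass through the origin. In the quadrant case every term of (1.1) is nonnegative. On the line, the chain with entries $\lambda_i(u_0,z_0)$ has action $\frac12u_0z_0(\sum_i\lambda_i)^2\ge0$.

In the plane, (3.8) gives new information even for $C^{1,1}$ functions.

**Example 3.5.** For $x=(x_1,x_2)\in\mathbb R^2$ put $s:=x_1+x_2$ and
$$
\varphi(x):=9s^2+4\big(x_1|x_1|+x_2|x_2|+s|s|\big).
$$
The gradient is Lipschitz and positively homogeneous. Hence $z\in\widehat\partial^2\varphi(0)(u)$ if and only if $\langle z,x\rangle\le\langle u,\nabla\varphi(x)\rangle$ for all $x$. For $u=(\alpha,\beta)$ and $\sigma:=\alpha+\beta$,
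$$
\langle u,\nabla\varphi(x)\rangle=18\sigma s+8\big(\alpha|x_1|+\beta|x_2|+\sigma|s|\big).
$$
This is linear on each of the six sectors bounded by the rays through $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$, so it suffices to test these six vectors. We find that $\widehat\partial^2\varphi(0)(u)$ consists of the points $z=18\sigma(1,1)+8w$ with
$$
|w_1|\le\alpha+\sigma,\qquad|w_2|\le\beta+\sigma,\qquad|w_1-w_2|\le\sigma. \tag{3.9}
$$

If (3.9) holds and $u\ne0$, then $\sigma>0$. By symmetry we may assume that $\alpha\ge\beta$, so $\alpha\ge0$. Then
$$
\langle u,w\rangle=\alpha(w_1-w_2)+\sigma w_2\ge-\alpha\sigma-\sigma(\beta+\sigma)=-2\sigma^2,
$$
whence $\langle u,z\rangle\ge2\sigma^2>0$. So $\widehat\partial^2\varphi(0)$ is positive definite, and the condition of [3, Theorem 3.3] is met.

On the open positive quadrant, $\varphi$ has a constant positive definite Hessian $H$. Therefore $u\mapsto Hu$ is a positive definite selection of the limiting second-order subdifferential at $0$, and the condition of [3, Theorem 3.7] is met too.

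However, (3.9) shows that the graph contains
$$
(u,z)=\big((1,0),(2,10)\big),\qquad(u',z')=\big((2,-1),(10,18)\big).
$$
Here $\langle u,z\rangle=\langle u',z'\rangle=2$ and $\langle u',z\rangle=-6$, so (3.8) fails. By Corollary 3.2, the origin is not a local minimizer. Indeed, $\varphi(-3t,t)=-12t^2$ for $t>0$.

## 4. Completeness of the Necessary Conditions

In this section $X$ is reflexive, and we identify $X^{**}$ with $X$.

**Theorem 4.1.** *Let $X$ be a reflexive Banach space, let $K\subset X\times X^*$ be a closed convex cone, and let $\kappa\ge0$. The following assertions are equivalent:*

(i) *$\mathcal A(c)\ge\frac\kappa2\|U(c)\|^2$ for every chain $c$ in $K$;*

(ii) *there is a $C^1$ function $\varphi:X\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(x)>\frac\kappa2\|x\|^2$ for $x\ne0$, such that $K=\operatorname{gph}\widehat\partial^2\varphi(0)$;*

(iii) *there is a convex $C^1$ function $\psi:X\to\mathbb R$ with $\psi(0)=0$ and $\psi\ge\frac\kappa2\|\cdot\|^2$, such that $K\subset\operatorname{gph}\widehat\partial^2\psi(0)$;*

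(iv) *there is an l.s.c. function $\varphi$, finite at $\bar x=0$ and satisfying* (3.1), *such that $K\subset\operatorname{gph}\widehat\partial^2\varphi(0,0)$.*

The proof needs two lemmas. Fix an equivalent norm $|\cdot|\ge\|\cdot\|$ that is $C^1$ away from $0$. With the closed convex cone $K$ we associate the closed convex cone
$$
C:=\{(x,p)\in X\times X^*\mid\langle z,x\rangle\le\langle u,p\rangle\ \ \forall(u,z)\in K\}.
$$
By reflexivity and the bipolar theorem,
$$
K=\{(u,z)\mid\langle z,x\rangle\le\langle u,p\rangle\ \ \forall(x,p)\in C\}. \tag{4.1}
$$
Call a $C^1$ function $\psi:X\to\mathbb R$ *adapted to $K$* if $\psi(0)=0$, $\nabla\psi(0)=0$ and
$$
\operatorname{dist}\big((x,\nabla\psi(x)),C\big)=o\big(\|x\|+\|\nabla\psi(x)\|\big)\quad\text{as }x\to0. \tag{4.2}
$$
By (2.1), every such function satisfies $K\subset\operatorname{gph}\widehat\partial^2\psi(0)$.

**Lemma 4.2.** *If* (i) *holds, then there is a convex function $\psi$ adapted to $K$ with $\psi(x)\ge\frac\kappa2\|x\|^2+2\|x\|^3$ for all $x$.*

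*Proof.* In analogy with [13], define
$$
q(x):=\sup\Big\{\frac\kappa2\|x-U(c)\|^2+\langle Z(c),x\rangle-\mathcal A(c)\ \Big|\ c\text{ is a chain in }K\Big\}.
$$
This function is convex and l.s.c. The chain consisting of $(0,0)$ shows that $q\ge\frac\kappa2\|\cdot\|^2$, and (i) gives $q(0)=0$.

Appending $(u,z)\in K$ to the end of a chain $c$ adds $u$ to $U(c)$, adds $z$ to $Z(c)$, and adds $\langle u,Z(c)\rangle+\frac12\langle u,z\rangle$ to the action. Consequently,
$$
q(x)\ge q(x-u)+\langle z,x\rangle-\tfrac12\langle u,z\rangle\qquad\forall x\in X,\ \forall(u,z)\in K. \tag{4.3}
$$
Let $p$ belong to the convex subdifferential $\partial q(y)$. Applying (4.3) to $(su,sz)$ with $s>0$, we get
$$
q(y)\ge q(y)-s\langle u,p\rangle+s\langle z,y\rangle-\tfrac12s^2\langle u,z\rangle .
$$
Dividing by $s$ and letting $s\downarrow0$ shows that $(y,p)\in C$. Thus $\operatorname{gph}\partial q\subset C$.

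We now smooth $q$ by infimal convolution. Put $g(x):=\frac23|x|^{3/2}$ and
$$
\psi_0(x):=\min_{y\in X}\{q(y)+g(x-y)\}.
$$
The minimum is attained by reflexivity and coercivity. The function $\psi_0$ is convex and satisfies $0\le\psi_0\le g$, so it is continuous.

Let $y$ attain the minimum for a given $x$, and put $p:=\nabla g(x-y)$. Then $p\in\partial q(y)$. The convex function $\psi_0$ is majorized by the $C^1$ function $q(y)+g(\cdot-y)$, with equality at $x$. Hence $\psi_0$ is Fréchet differentiable at $x$, with $\nabla\psi_0(x)=p$. It follows that $\psi_0$ is $C^1$, and clearly $\psi_0(0)=0$ and $\nabla\psi_0(0)=0$.

The norm of $p$ dual to $|\cdot|$ equals $|x-y|^{1/2}$ and does not exceed $\|p\|$. Since $(y,p)\in C$,
$$
\operatorname{dist}\big((x,\nabla\psi_0(x)),C\big)\le\|x-y\|\le\|\nabla\psi_0(x)\|^2. \tag{4.4}
$$
Moreover, with $r:=\|x-y\|$, Young's inequality gives
$$
\psi_0(x)\ge\frac\kappa2(\|x\|-r)^2+\frac23r^{3/2}\ge\frac\kappa2\|x\|^2-\kappa\|x\|r+\frac23r^{3/2}\ge\frac\kappa2\|x\|^2-\frac{\kappa^3}3\|x\|^3 .
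$$
So $\psi:=\psi_0+(2+\kappa^3)|\cdot|^3$ is convex and has the required lower bound. As $\nabla\psi(x)=\nabla\psi_0(x)+O(\|x\|^2)$ and $\nabla\psi_0(x)\to0$ when $x\to0$, estimate (4.4) implies (4.2). □

The second lemma turns the inclusion into an equality. It uses small bumps whose gradients stay close to a segment, a device familiar from convex integration. Assertion (i) is not assumed here.

**Lemma 4.3.** *Suppose that $\{0\}\times X^*\not\subset K$ and that $\psi$ is adapted to $K$. Then there is a $C^1$ function $\varphi$ with $|\varphi(x)-\psi(x)|\le\|x\|^3$ for all $x$, such that $\nabla\varphi(0)=0$ and $\operatorname{gph}\widehat\partial^2\varphi(0)=K$.*

*Proof.* *Step 1: target points.* For integers $k\ge4$ let
$$
C_k:=\{(x,p)\in C\mid\|x\|=1,\ \|p\|\le k\}.
$$
We choose a set $D_k\subset C_k$, with elements written $d=(x_d,p_d)$, points $a_{k,d}\in X$, and a number $\sigma_k>0$. We require that every point of $C_k$ be within $1/k$ of some point of $D_k$, and that
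$$
\|a_{k,d}-x_d\|\le1/k,\qquad\|a_{k,d}-a_{k,d'}\|\ge\sigma_k\quad(d\ne d'). \tag{4.5}
$$
In finite dimensions, take a finite $1/k$-net $D_k$ and distinct points $a_{k,d}$ near the $x_d$.

In infinite dimensions, $X$ and $X^*$ have the same density character $\aleph$, by reflexivity. Take $D_k$ dense in $C_k$ and of cardinality at most $\aleph$. By Riesz's lemma, a maximal $\frac12$-separated subset of the unit sphere of $X$ has dense span, so its cardinality is at least $\aleph$. Hence there are unit vectors $e_d$, $d\in D_k$, at mutual distances at least $\frac12$. Let $N$ be a maximal $\frac1{2k}$-separated subset of the unit sphere, and pick $n_d\in N$ with $\|n_d-x_d\|<\frac1{2k}$. Then $a_{k,d}:=n_d+\frac1{8k}e_d$ satisfies (4.5) with $\sigma_k=\frac1{16k}$.

*Step 2: the bumps.* By (4.2), we can choose numbers $t_k\in(0,k^{-2}]$ with $t_{k+1}\le t_k/4$ such that
$$
\operatorname{dist}\big((x,\nabla\psi(x)),C\big)\le k^{-2}\big(\|x\|+\|\nabla\psi(x)\|\big)\qquad\forall x\in\mathbb B_{2t_k}. \tag{4.6}
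$$
Let $B_{k,d}$ be a closed ball with center $\xi_{k,d}:=t_ka_{k,d}$ and positive radius at most $t_k\min\{\sigma_k/4,1/k\}$. Take the radius so small that $\|\nabla\psi(x)-\nabla\psi(\xi_{k,d})\|\le t_k/k$ on the ball. For $x\in B_{k,d}$ we have
$$
\|x-t_kx_d\|\le2t_k/k,\qquad t_k/2\le\|x\|\le3t_k/2. \tag{4.7}
$$
Balls with different $k$ lie in disjoint shells, and balls with the same $k$ are at least $t_k\sigma_k/2$ apart. The family is therefore disjoint, and locally finite in $X\setminus\{0\}$.

Fix $(k,d)$, and write $\xi:=\xi_{k,d}$ and $v:=t_kp_d-\nabla\psi(\xi)$. Using the norm $|\cdot|$, choose a $C^1$ function $\chi:X\to[0,1]$ that has bounded derivative, equals $1$ near $\xi$, and vanishes outside $B_{k,d}$. Put
$$
b_{k,d}(x):=\gamma\,\chi(x)\arctan\big(\langle v,x-\xi\rangle/\gamma\big).
$$
Then $\nabla b_{k,d}(\xi)=v$. If $\gamma>0$ is small enough, then for all $x$
$$
|b_{k,d}(x)|\le(t_k/2)^3,\qquad\|\nabla b_{k,d}(x)-\theta(x)v\|\le t_k/k,
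$$
where
$$
\theta(x):=\frac{\chi(x)}{1+\langle v,x-\xi\rangle^2/\gamma^2}\in[0,1].
$$

Define $\varphi:=\psi+\sum_{k,d}b_{k,d}$. This function is $C^1$ away from $0$. By (4.7), $|\varphi(x)-\psi(x)|\le\|x\|^3$, so $\nabla\varphi(0)=0$. For $x\in B_{k,d}$, writing $\theta=\theta(x)$, we have
$$
\nabla\varphi(x)=(1-\theta)\nabla\psi(x)+\theta t_kp_d+r(x),\qquad\|r(x)\|\le2t_k/k. \tag{4.8}
$$
Outside the balls, $\nabla\varphi=\nabla\psi$. Since $\|t_kp_d\|\le kt_k\le1/k$, the gradient is continuous at $0$. Thus $\varphi$ is $C^1$ on $X$.

*Step 3: $K\subset\operatorname{gph}\widehat\partial^2\varphi(0)$.* Let $x\in B_{k,d}$ and $p:=\nabla\varphi(x)$. By (4.7) and (4.8), the point $(x,p)$ is within $4t_k/k\le8\|x\|/k$ of
$$
(1-\theta)\big(x,\nabla\psi(x)\big)+\theta t_k(x_d,p_d).
$$
They also give
$$
(1-\theta)\|\nabla\psi(x)\|\le\|p\|+2kt_k\le\|p\|+4k\|x\|.
$$
As $C$ is a convex cone containing $(x_d,p_d)$, it follows from (4.6) that
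$$
\operatorname{dist}\big((x,p),C\big)\le k^{-2}\big(\|x\|+\|p\|+4k\|x\|\big)+\frac8k\|x\|\le\frac{13}k\big(\|x\|+\|p\|\big).
$$
When $x\to0$ within the balls, $k\to\infty$. Hence $\varphi$ is adapted to $K$, which proves the inclusion.

*Step 4: the reverse inclusion.* Let $z\in\widehat\partial^2\varphi(0)(u)$, and let $(x,p)\in C$ with $\|x\|=1$. For large $k$ choose $d_k\in D_k$ with $d_k\to(x,p)$. Then
$$
t_k^{-1}\big(\xi_{k,d_k},\nabla\varphi(\xi_{k,d_k})\big)=(a_{k,d_k},p_{d_k})\to(x,p).
$$
So (2.1) yields $\langle z,x\rangle\le\langle u,p\rangle$. By homogeneity, this holds for all $(x,p)\in C$ with $x\ne0$. Such points exist, by (4.1) and the assumption $\{0\}\times X^*\not\subset K$. They are dense in $C$, because $C$ is convex. The inequality thus holds on all of $C$, and (4.1) gives $(u,z)\in K$. □

*Proof of Theorem 4.1.* Each of (ii) and (iii) implies (iv), and (iv) implies (i) by Theorem 3.1.

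Assume (i), and let $\psi$ be given by Lemma 4.2. This function proves (iii). If $\{0\}\times X^*\not\subset K$, then Lemma 4.3 gives a $C^1$ function $\varphi$ with $\varphi(0)=0$, $\varphi(x)\ge\frac\kappa2\|x\|^2+\|x\|^3$ and $\operatorname{gph}\widehat\partial^2\varphi(0)=K$. This proves (ii) in that case.

Suppose now that $\{0\}\times X^*\subset K$. The convex cone $K':=\operatorname{gph}\widehat\partial^2\psi(0)$ contains $K$, and it is positive semi-definite by Corollary 3.2. If $(u,z)\in K'$, then $(u,z+z')\in K'$ for every $z'\in X^*$, which forces $u=0$. Hence $K'=K=\{0\}\times X^*$, and (ii) holds with $\varphi=\psi$. □

**Remark 4.4.** Let $X$ be reflexive. Consider any property of the mapping $\widehat\partial^2\varphi(\bar x)$ that holds at all local minimizers of all $C^1$ functions on $X$. By (i)⇒(ii), the property holds whenever the graph of the mapping satisfies (1.1) for all $m$. This is the sense in which Theorem 3.1 is best possible. By Remark 3.4, the one-variable result [3, Theorem 3.1] was already best possible.

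We do not claim a converse in nonreflexive spaces, or within the smaller class of $C^{1,1}$ functions.

To show that all lengths are needed, we realize cones at stationary points that are not minimizers. Write $\operatorname{dom}K$ for the projection of $K$ onto the first factor.

**Proposition 4.5.** *Let $K\subset\mathbb R^n\times\mathbb R^n$ be a closed convex cone with $\operatorname{dom}K\ne\mathbb R^n$ and $\{0\}\times\mathbb R^n\not\subset K$. Then there is a $C^1$ function $\varphi$ such that $\nabla\varphi(0)=0$, $\operatorname{gph}\widehat\partial^2\varphi(0)=K$, and $0$ is not a local minimizer of $\varphi$.*

*Proof.* We use the Euclidean norm. As $\operatorname{dom}K$ is a convex cone different from $\mathbb R^n$, there is a unit vector $e$ with $\langle u,e\rangle\ge0$ on $\operatorname{dom}K$. Thus $(0,e)\in C$. For $r>0$ let $\ell(r):=1/\ln(2+1/r)$. Then $0\le r\ell'(r)\le\ell(r)^2$. Moreover, $\ell(r)\to0$ and $r/\ell(r)\to0$ as $r\downarrow0$.

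Put $\psi(x):=\langle e,x\rangle\,\ell(\|x\|)$ for $x\ne0$, and $\psi(0):=0$. Then
$$
\|\nabla\psi(x)-\ell(\|x\|)e\|\le\ell(\|x\|)^2\qquad(x\ne0).
$$
So $\psi$ is $C^1$ with $\nabla\psi(0)=0$, and
$$
\operatorname{dist}\big((x,\nabla\psi(x)),C\big)\le\|x\|+\ell(\|x\|)^2=o(\|\nabla\psi(x)\|).
$$
Hence $\psi$ is adapted to $K$. The function $\varphi$ given by Lemma 4.3 satisfies $\varphi(-re)\le-r\ell(r)+r^3<0=\varphi(0)$ for small $r>0$. □

**Example 4.6.** Fix $m\ge1$. We exhibit a $C^1$ function on $\mathbb R^2$ with $\nabla\varphi(0)=0$ and $\widehat\partial^2\varphi(0)$ positive definite, for which (1.1) holds for all chains of length at most $m$ and fails for a chain of length $m+1$.

Consider the closed convex cone
$$
K:=\Big\{\big((\tau,\xi),(\eta+2m\tau,-\tau)\big)\ \Big|\ \tau\ge0,\ \eta\ge0,\ \xi^2\le2\tau\eta\Big\}.
$$
By Proposition 4.5, it is the graph of $\widehat\partial^2\varphi(0)$ for a $C^1$ function with $\nabla\varphi(0)=0$.

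Take a chain $c$ of length $l$, with parameters $(\tau_i,\xi_i,\eta_i)$ numbered from its last entry to its first. Put
$$
T:=\sum_i\tau_i,\qquad t_i:=\tau_1+\dots+\tau_{i-1}+\tfrac12\tau_i .
$$
With this numbering, and since $\sum_i\tau_it_i=T^2/2$,
$$
\mathcal A(c)=\sum_{i=1}^l\big\langle z_i,\ u_1+\dots+u_{i-1}+\tfrac12u_i\big\rangle=mT^2+\sum_{i=1}^l\big(\eta_it_i-\xi_i(T-t_i)\big).
$$
If $\tau_i=0$, then $\xi_i=0$ and the $i$-th term of the last sum is nonnegative. If $\tau_i>0$, the minimum of that term over the admissible $(\xi_i,\eta_i)$ is attained and equals
$$
-\frac{\tau_i(T-t_i)^2}{2t_i}. \tag{4.9}
$$
This is at least $-T^2$, because $\tau_i\le2t_i$ and $t_i\le T$. Thus $\mathcal A(c)\ge(m-l)T^2\ge0$ for $l\le m$. For $l=1$, formula (4.9) gives $\mathcal A(c)\ge(m-\frac14)\tau_1^2$, so the mapping is positive definite.

For $l=m+1$, take $\tau_i:=\varepsilon^{m+1-i}$ and the minimizing $(\xi_i,\eta_i)$. As $\varepsilon\downarrow0$, we have $T\to1$. The quantity (4.9) tends to $-1$ for $i\le m$, and to $-\frac14$ for $i=m+1$. Hence $\mathcal A(c)\to-\frac14$, and (1.1) fails for small $\varepsilon$.

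## 5. Sufficient Optimality Conditions

Examples 4.2 and 4.10 of [3] show that positive definiteness of $\widehat\partial^2\varphi(\bar x)$ does not imply local optimality. The construction of Section 4 lets us identify, in $\mathbb R^n$, exactly when this mapping does imply it.

**Theorem 5.1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be a $C^1$ function with $\nabla\varphi(\bar x)=0$. The following assertions are equivalent:*

(i) *$\bar x$ is a local minimizer of every $C^1$ function $\psi$ with $\nabla\psi(\bar x)=0$ and $\widehat\partial^2\psi(\bar x)=\widehat\partial^2\varphi(\bar x)$;*

(ii) *$\widehat\partial^2\varphi(\bar x)$ is positive definite, and its domain is $\mathbb R^n$;*

(iii) *$\nabla\varphi$ is differentiable at $\bar x$, and its derivative there is positive definite.*

*Proof.* Let $\bar x=0$ and $K:=\operatorname{gph}\widehat\partial^2\varphi(0)$. If $\nabla\varphi$ has a derivative $H$ at $0$, then $H$ is symmetric [5, (8.12.2)], $K$ is the graph of $H$ [10, Theorem 1.38], and
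$$
\varphi(x)=\varphi(0)+\tfrac12\langle Hx,x\rangle+o(\|x\|^2). \tag{5.1}
$$

Conversely, suppose that $\operatorname{dom}K=\mathbb R^n$. For the coordinate vectors $e_j$, choose $z_j^\pm\in\widehat\partial^2\varphi(0)(\pm e_j)$. By (2.1),
$$
\pm\frac{\partial\varphi}{\partial x_j}(x)\ge\langle z_j^\pm,x\rangle-o\big(\|x\|+\|\nabla\varphi(x)\|\big),\qquad j=1,\dots,n .
$$
These inequalities first give $\|\nabla\varphi(x)\|=O(\|x\|)$. Adding the two inequalities for a fixed $j$ then gives $\langle z_j^++z_j^-,x\rangle\le o(\|x\|)$, so $z_j^-=-z_j^+$. Therefore
$$
\frac{\partial\varphi}{\partial x_j}(x)=\langle z_j^+,x\rangle+o(\|x\|),
$$
and $\nabla\varphi$ is differentiable at $0$. This proves (ii)⇔(iii).

If (ii) holds for $\varphi$, it holds for every $\psi$ as in (i). Then (iii) and (5.1), applied to $\psi$, show that $0$ is a local minimizer of $\psi$. Thus (ii) implies (i).

Finally, assume (i). Then $0$ is a local minimizer of $\varphi$, so $K$ is positive semi-definite by Corollary 3.2. If $\{0\}\times\mathbb R^n\subset K$, then $K=\{0\}\times\mathbb R^n$, as in the proof of Theorem 4.1. By (2.1), this cone is also the graph of $\widehat\partial^2\psi(0)$ for $\psi(x)=-\|x\|^{3/2}$, contrary to (i). So $\{0\}\times\mathbb R^n\not\subset K$, and Proposition 4.5 together with (i) forces $\operatorname{dom}K=\mathbb R^n$. Hence $\nabla\varphi$ has a derivative $H$ at $0$. The function
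$$
\psi(x):=\tfrac12\langle Hx,x\rangle-\|x\|^3
$$
has the same Fréchet second-order subdifferential at $0$ as $\varphi$. By (i), it has a local minimum there, which is possible only if $H$ is positive definite. This proves (iii). □

**Remark 5.2.** Theorems 3.1, 4.1 and 5.1 describe everything that $\widehat\partial^2\varphi(\bar x)$ alone says about the optimality of a stationary point of a $C^1$ function on $\mathbb R^n$. If some chain in its graph has negative action, the point is not a local minimizer. If the mapping is a positive definite matrix, the point is a local minimizer. In every other case, the same mapping occurs both at a strict local minimizer of one $C^1$ function and at a non-minimizing stationary point of another.
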